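# A Short Coupling Proof of Asymptotic Normality for Average Treatment Effect Estimation in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Kato, Ishihara, Honda, and Narita (2020): the Adaptive Augmented Inverse Probability Weighting (A2IPW) estimator of the average treatment effect is asymptotically normal with the semiparametrically efficient variance. The existing proofs that we know establish the convergence of conditional variances and then apply a martingale central limit theorem. Our proof removes both steps. We run a non-adaptive oracle experiment on the same units with the same random numbers. The differences between the scores of the two experiments are orthogonal and tend to zero, so the central limit theorem for i.i.d. variables suffices. No convergence rate is needed, and the argument also shows that the estimator is equivalent to an i.i.d. average in mean square. We state explicitly an overlap condition that the original proof uses, and show that it cannot be deleted.

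## 1 Introduction

Adaptive experiments let an experimenter learn how to allocate treatments while the data are being collected. This can reduce the variance of the final estimate, but it makes the observations dependent. This paper shows that, for a standard estimator and a convergent design, the dependence can be handled by expanding one square.

Let $X\in\mathcal X$ be covariates, and let $Y(1)$ and $Y(0)$ be the potential outcomes under treatment and control. The target is the *average treatment effect* (ATE)
$$\theta_0:=\mathbb E[Y(1)-Y(0)].$$
Kato et al. (2020) estimate it in two phases:

- **Step 1. Treatment assignment.** Units arrive one at a time. Each is treated with a probability computed from its covariates and the earlier data.
- **Step 2. ATE estimation.** The A2IPW estimator averages one score per unit. The outcome regression in each score is fitted on earlier units only.

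Their Theorem 1 assumes that the assignment probabilities converge and the regressions are consistent, both pointwise in probability. It concludes that the estimator is asymptotically normal, with variance equal to the efficiency bound of Hahn (1998) at the limiting assignment probability.

We prove this theorem from two facts about the score, viewed as a function of the uniform random number that decides the treatment. First, its integral over that number is $Y(1)-Y(0)$, whichever assignment probability and regressions are used. Second, it is continuous in the assignment probability and the regressions, except when the random number equals the assignment probability. The first fact makes the differences between adaptive and oracle scores orthogonal, and the second makes them small.

One hypothesis needs comment. The proof of Kato et al. (2020, Appendix D) explicitly takes the inverse assignment probabilities to be bounded, although their theorem statement does not list this condition. Like Cook et al. (2024), we count it among their hypotheses. Proposition 1 shows that the statement is false without it, and Theorem 2 weakens it.

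### 1.1 Related Work

Kato et al. (2020), building on the two-stage design of Hahn et al. (2011), use a martingale central limit theorem (CLT). They expand the second moment of the adaptive score, bound the resulting terms, repeat the calculation conditionally on the past, and apply a martingale law of large numbers. Cook et al. (2024) work under weaker assumptions and use the martingale CLT of Dvoretzky (1972), which is stated directly in terms of conditional moments. Saco (2026, Proposition 5.8) gives a compact formula for the conditional second moment. The shortest existing route that we know is that of Cook et al., specialized to bounded scores and combined with such a formula. It still computes the conditional variance of the adaptive score, proves its convergence, and leaves the dependence to the martingale CLT.

Our proof simplifies this route in two respects:

- **No limit theorem for dependent variables.** The only CLT used is the one for bounded i.i.d. variables.
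- **No variance formula for the adaptive score.** The estimated quantities enter only through a one-line integral and a continuity argument. We compute just the variance of the i.i.d. oracle score, to identify the limit.

The ingredients have precedents. Comparing a dependent statistic in mean square with a coupled sum of independent variables goes back to Hájek (1960, 1961). The closest work is that of Li and Owen (2023), who represent assignments by uniform variables and compare an adaptive experiment with its non-adaptive limit. We take that comparison from them. Their result concerns a different, pooled estimator with a fixed number of batches, and it requires sample splitting in the design and convergence rates of order $T^{-1/4}$.

Saco (2026, Theorem C.4) uses orthogonality to replace the estimated regressions with the true ones, and Oprescu et al. (2025) and Sengupta et al. (2025) make related replacements. Their comparison estimators keep the adaptive assignments and are analyzed by a martingale CLT. Our observation is that the same orthogonality replaces the assignments as well, in a single step and without rates.

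### 1.2 Organization

Section 2 describes the adaptive and oracle experiments. Section 3 states the results, and Section 4 concludes. Appendix A lists the textbook tools, Appendix B proves the main theorem, and Appendices C and D prove the two results about overlap.

## 2 Adaptive Experiment and Oracle Experiment

Let $(X_t,Y_t(1),Y_t(0))$, $t\ge1$, be i.i.d. copies of $(X,Y(1),Y(0))$. For $a\in\{1,0\}$, write
$$f_0(a,x):=\mathbb E[Y(a)\mid X=x],\qquad \sigma_0^2(a,x):=\operatorname{Var}(Y(a)\mid X=x).$$

### 2.1 Step (1): Treatment Assignment

In round $t$, the experimenter sees $X_t$, assigns $A_t\in\{1,0\}$, and observes $Y_t=Y_t(A_t)$. Let $\mathcal H_{t-1}=(X_s,A_s,Y_s)_{s<t}$ be the history. The assignment probabilities $\pi_t(a\mid x,\mathcal H_{t-1})\in(0,1)$ sum to one over $a$ and are measurable in $(x,\mathcal H_{t-1})$.

A fixed number $T_0\ge0$ of initialization rounds have prescribed treatments and use the value $\pi_t=1/2$. For $t>T_0$,
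$$A_t=\mathbf 1\big[\xi_t\le\pi_t(1\mid X_t,\mathcal H_{t-1})\big],$$
where $\xi_1,\xi_2,\dots$ are i.i.d. uniform on $[0,1]$ and independent of the units. This is how Algorithm 1 of Kato et al. (2020) draws treatments. It involves no loss of generality, because every unconfounded randomization with the same probabilities gives the data the same law.

Put $W_t:=(X_t,Y_t(1),Y_t(0),\xi_t)$. The $W_t$ are i.i.d., and $\mathcal H_{t-1}$ is a function of $W_1,\dots,W_{t-1}$.

### 2.2 Step (2): ATE Estimation

Let $\widehat f_{t-1}(a,x)$ be an estimator of $f_0(a,x)$ that is measurable in $(x,\mathcal H_{t-1})$. The A2IPW estimator is $\widehat\theta_T^{\mathrm{A2IPW}}:=T^{-1}\sum_{t=1}^T\Psi_t$, where
$$
\begin{aligned}
\Psi_t:={}&\frac{\mathbf 1[A_t=1]\big(Y_t-\widehat f_{t-1}(1,X_t)\big)}{\pi_t(1\mid X_t,\mathcal H_{t-1})}-\frac{\mathbf 1[A_t=0]\big(Y_t-\widehat f_{t-1}(0,X_t)\big)}{\pi_t(0\mid X_t,\mathcal H_{t-1})}\\
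&+\widehat f_{t-1}(1,X_t)-\widehat f_{t-1}(0,X_t).
\end{aligned}
$$

We rewrite the score in terms of $W_t$. For $w=(x,y_1,y_0,u)$ and $\eta=(p,m_1,m_0)\in(0,1)\times\mathbb R^2$, define
$$\psi(w;\eta):=\frac{\mathbf 1[u\le p]}{p}(y_1-m_1)-\frac{\mathbf 1[u>p]}{1-p}(y_0-m_0)+m_1-m_0.$$
For $t>T_0$, we then have
$$\Psi_t=\psi\big(W_t;\widehat\eta_t(X_t)\big),\qquad \widehat\eta_t(x):=\big(\pi_t(1\mid x,\mathcal H_{t-1}),\,\widehat f_{t-1}(1,x),\,\widehat f_{t-1}(0,x)\big).$$
Each of the two fractions in $\psi$ integrates to one over $u$. Hence
$$\int_0^1\psi(x,y_1,y_0,u;\eta)\,du=y_1-y_0\qquad\text{for every }\eta.\tag{1}$$
This is the familiar unbiasedness of the augmented score of Robins et al. (1994).

### 2.3 Oracle Experiment

Let $\widetilde\pi(a\mid x)\in(0,1)$ be a nonrandom assignment probability. The oracle experiment uses the same units and the same $\xi_t$. It assigns $\widetilde A_t:=\mathbf 1[\xi_t\le\widetilde\pi(1\mid X_t)]$ and uses the true regressions. Its scores are
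$$\widetilde\Psi_t:=\psi\big(W_t;\eta_0(X_t)\big),\qquad \eta_0(x):=\big(\widetilde\pi(1\mid x),\,f_0(1,x),\,f_0(0,x)\big),$$
and its estimator is $\widetilde\theta_T:=T^{-1}\sum_{t=1}^T\widetilde\Psi_t$. Since $\widetilde\Psi_t$ is a fixed function of $W_t$, the oracle scores are i.i.d.

## 3 Theoretical Results about the A2IPW Estimator

### 3.1 Asymptotic Normality

We use the same boundedness conditions as the original proof.

**Assumption 1 (Boundedness).** For some constant $C$, we have $|Y_t(a)|\le C$ for $a\in\{1,0\}$.

**Assumption 2 (Overlap).** For some constant $\varepsilon>0$, we have $\pi_t(a\mid x,\mathcal H_{t-1})\ge\varepsilon$ for all $t$, $a$, and $x$.

**Theorem 1 (Asymptotic normality; Theorem 1 of Kato et al., 2020).** *Let Assumptions 1 and 2 hold, together with the following conditions.*

*(i) For every $x\in\mathcal X$ and $a\in\{1,0\}$,*
$$\widehat f_{t-1}(a,x)\xrightarrow{\mathrm p}f_0(a,x)\qquad\text{and}\qquad\pi_t(a\mid x,\mathcal H_{t-1})\xrightarrow{\mathrm p}\widetilde\pi(a\mid x).$$

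*(ii) For some constant $C_f$, we have $|\widehat f_{t-1}|\le C_f$ for all $t$.*

*Then*
$$\sqrt T\big(\widehat\theta_T^{\mathrm{A2IPW}}-\theta_0\big)\xrightarrow{\mathrm d}\mathcal N(0,V),\tag{2}$$
*where*
$$V:=\mathbb E\left[\frac{\sigma_0^2(1,X)}{\widetilde\pi(1\mid X)}+\frac{\sigma_0^2(0,X)}{\widetilde\pi(0\mid X)}+\big(f_0(1,X)-f_0(0,X)-\theta_0\big)^2\right].$$

Appendix B gives the proof. It also establishes the mean-square equivalence
$$T\,\mathbb E\Big[\big(\widehat\theta_T^{\mathrm{A2IPW}}-\widetilde\theta_T\big)^2\Big]\to0.\tag{3}$$

It may seem surprising that (3) needs no rate, since the two experiments can assign different treatments to far more than $\sqrt T$ units. The reason is that each experiment weights its observations by its own assignment probability. By (1), the discrepancies between the scores are then conditionally centered, so only their second moments accumulate.

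### 3.2 Role of the Overlap Condition

Kato et al. (2020) assign treatments with probabilities proportional to estimated conditional standard deviations. For this design, Assumption 2 holds whenever the variance estimates stay in a fixed compact subset of $(0,\infty)$. Pointwise consistency alone is not enough.

**Proposition 1 (Overlap cannot be deleted).** *There is an experiment that satisfies Assumption 1 and conditions (i) and (ii), has $V=4$, and yet*
$$\sqrt T\big(\widehat\theta_T^{\mathrm{A2IPW}}-\theta_0\big)\xrightarrow{\mathrm d}\mathcal N(0,5).$$

Appendix C gives the example. In it, rare but large scores carry a nonvanishing share of the variance. Excluding this behavior is all that our proof requires of the boundedness conditions.

**Theorem 2 (Unbounded scores).** *Let condition (i) hold, let $\mathbb E[Y(a)^2]<\infty$ for $a\in\{1,0\}$, and let $\{\Psi_t^2\}_{t\ge1}$ be uniformly integrable. Then $V<\infty$, and (2) and (3) hold.*

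Appendix D gives the proof.

## 4 Conclusion

We proved the asymptotic normality of the A2IPW estimator by coupling the adaptive experiment with its non-adaptive limit. Unbiasedness makes the score differences orthogonal, continuity makes them vanish, and the i.i.d. CLT gives the limit. The argument also explains why the i.i.d. efficiency bound appears: to first order, the estimator is the average of the efficient scores of an i.i.d. experiment.

The coupling relies on a nonrandom limiting assignment probability, as the theorem does. For designs without such a limit, martingale methods remain the natural tool.

# Appendix

## A Preliminaries

The proof of Theorem 1 uses Fubini's theorem, bounded convergence, Slutsky's lemma, and the following result. We interpret $\mathcal N(0,0)$ as the point mass at zero.

**Proposition 2 (CLT for i.i.d. variables; Billingsley, 1995, Theorem 27.1).** *If $Z_1,Z_2,\dots$ are i.i.d. with mean zero and variance $v<\infty$, then $T^{-1/2}\sum_{t\le T}Z_t\xrightarrow{\mathrm d}\mathcal N(0,v)$.*

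The next two results are used only in Appendices C and D.

**Proposition 3 (Special case of Lindeberg's CLT; Billingsley, 1995, Theorem 27.2).** *Let $Z_1,Z_2,\dots$ be independent with mean zero. If $\max_{t\le T}\|Z_t\|_\infty=o(\sqrt T)$ and $T^{-1}\sum_{t\le T}\mathbb E[Z_t^2]\to v\in(0,\infty)$, then $T^{-1/2}\sum_{t\le T}Z_t\xrightarrow{\mathrm d}\mathcal N(0,v)$.*

**Proposition 4 (Convergence of means; Billingsley, 1995, Theorem 25.12).** *If $Z_t\xrightarrow{\mathrm d}Z$ and $\{Z_t\}$ is uniformly integrable, then $Z$ is integrable and $\mathbb E[Z_t]\to\mathbb E[Z]$.*

## B Proof of Theorem 1

Let $D_t:=\Psi_t-\widetilde\Psi_t$. By (i), the bounds on $\pi_t$ and $\widehat f_{t-1}$ pass to their limits $\widetilde\pi$ and $f_0$. Both scores are therefore bounded uniformly in $t$, and $|D_t|\le K$ for some constant $K$.

### Step 1: The Differences Are Orthogonal

Let $t>T_0$ and $s<t$. The uniform variable $\xi_t$ is independent of $(W_1,\dots,W_{t-1},X_t,Y_t(1),Y_t(0))$, and these variables determine $D_s$, $\widehat\eta_t(X_t)$, and $\eta_0(X_t)$. Hold them fixed and integrate over $\xi_t$. By (1), both $\Psi_t$ and $\widetilde\Psi_t$ integrate to $Y_t(1)-Y_t(0)$, so $\mathbb E[D_sD_t]=0$. Expanding the square gives, for $T>T_0$,
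$$T\,\mathbb E\Big[\big(\widehat\theta_T^{\mathrm{A2IPW}}-\widetilde\theta_T\big)^2\Big]=\frac1T\,\mathbb E\bigg[\Big(\sum_{t\le T_0}D_t\Big)^2\bigg]+\frac1T\sum_{t=T_0+1}^T\mathbb E[D_t^2].\tag{4}$$

### Step 2: The Differences Vanish

Fix $\delta>0$ and a point $w=(x,y_1,y_0,u)$ with $u\ne\widetilde\pi(1\mid x)$. The indicators in $\psi(w;\cdot)$ are constant near $\eta_0(x)$, so $\psi(w;\cdot)$ is continuous there. Condition (i) says that $\widehat\eta_t(x)\xrightarrow{\mathrm p}\eta_0(x)$, and thus
$$g_t(w):=\mathbb P\Big(\big|\psi(w;\widehat\eta_t(x))-\psi(w;\eta_0(x))\big|>\delta\Big)\to0.$$
This covers almost every $w$, because $\mathbb P(\xi_1=\widetilde\pi(1\mid X_1))=0$. Since $W_t$ is independent of $\mathcal H_{t-1}$ and has the law of $W_1$, Fubini's theorem and bounded convergence give, for $t>T_0$,
$$\mathbb P(|D_t|>\delta)=\mathbb E[g_t(W_1)]\to0.\tag{5}$$
Now $\mathbb E[D_t^2]\le\delta^2+K^2\,\mathbb P(|D_t|>\delta)$ and $\delta$ is arbitrary, so $\mathbb E[D_t^2]\to0$. Hence the right side of (4) tends to zero, which proves (3).

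### Step 3: The Oracle Score Has Variance $V$

We have
$$\widetilde\Psi_1-\theta_0=R_1-R_0+\big(f_0(1,X_1)-f_0(0,X_1)-\theta_0\big),$$
where
$$R_a:=\frac{\mathbf 1[\widetilde A_1=a]\big(Y_1(a)-f_0(a,X_1)\big)}{\widetilde\pi(a\mid X_1)}.$$
Given $X_1$, the assignment $\widetilde A_1$ is independent of the potential outcomes, so
$$\mathbb E[R_a\mid X_1]=0,\qquad\mathbb E[R_a^2\mid X_1]=\frac{\sigma_0^2(a,X_1)}{\widetilde\pi(a\mid X_1)}.$$
Also, $R_1R_0=0$. The three summands therefore have mean zero and are pairwise orthogonal, and their second moments add up to $V$.

### Conclusion

By Step 3 and Proposition 2, $\sqrt T(\widetilde\theta_T-\theta_0)\xrightarrow{\mathrm d}\mathcal N(0,V)$. By (3) and Slutsky's lemma, $\sqrt T(\widehat\theta_T^{\mathrm{A2IPW}}-\theta_0)$ has the same limit. $\qquad\blacksquare$

## C Proof of Proposition 1

Let $X$, $Y(1)$, and $Y(0)$ be independent, with $X$ uniform on $\mathcal X=(0,1)$ and each $Y(a)$ uniform on $\{-1,1\}$. Then $\theta_0=0$, $f_0=0$, and $\sigma_0^2=1$. Take $\widehat f_{t-1}=0$. Put $b_t:=t^{-1/3}/2$ and, for $t>T_0$, use the history-free rule
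$$\pi_t(1\mid x):=\begin{cases}b_t&\text{if }x\le b_t,\\ 1/2&\text{if }x>b_t.\end{cases}$$
For each $x$, this equals $1/2$ for all large $t$. Thus Assumption 1, (i), and (ii) hold with $\widetilde\pi=1/2$, and $V=4$. The rule is also the plug-in allocation obtained from the positive, pointwise consistent variance estimates $4\pi_t(a\mid x)^2$.

The scores $\Psi_t$ are independent, have mean zero, and satisfy $|\Psi_t|\le2t^{1/3}$. For $t>T_0$,
$$\mathbb E[\Psi_t^2]=\mathbb E\left[\frac1{\pi_t(1\mid X)}+\frac1{\pi_t(0\mid X)}\right]=4(1-b_t)+\frac1{1-b_t}\to5.$$
Proposition 3 gives the limit $\mathcal N(0,5)$. $\qquad\blacksquare$

## D Proof of Theorem 2

The proof of (5) uses no boundedness, so $D_t\xrightarrow{\mathrm p}0$. Hence $\Psi_t=\widetilde\Psi_t+D_t\xrightarrow{\mathrm d}\widetilde\Psi_1$, and Proposition 4 applied to $\Psi_t^2$ gives $\mathbb E[\widetilde\Psi_1^2]<\infty$. Since $D_t^2\le2\Psi_t^2+2\widetilde\Psi_t^2$, the family $\{D_t^2\}$ is uniformly integrable. Applying Proposition 4 again gives $\mathbb E[D_t^2]\to0$.

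Step 1 of Appendix B needs only square-integrable differences, so (4) holds and (3) follows. In Step 3, $R_1-R_0$ is square integrable because $\widetilde\Psi_1$ and $f_0(a,X_1)$ are. The identity $(R_1-R_0)^2=R_1^2+R_0^2$ then shows that each $R_a$ is square integrable. Thus $V=\operatorname{Var}(\widetilde\Psi_1)<\infty$, and (2) follows from Proposition 2 and Slutsky's lemma. $\qquad\blacksquare$
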